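# Data-dependent partitions for shape-constrained statistical experiments

Claude

*Autonomous unpublished manuscript*

The counts of a sample in the cells of a fine partition approximate the whole sample in Le Cam's sense. This article asks how many cells can be saved if the counts already seen decide which cells are split next. Under a shape constraint the saving is a power of the sample size. The threshold for asymptotic equivalence falls from $n$ to $n^{2/3}$ cells for decreasing densities, and from $n^{1/3}$ to $n^{4/15}$ for log-concave densities. For log-concave densities with a Lipschitz logarithm on a cube, it is $n^{5/9}$ in dimension two, $n^{6/7}$ in dimension three, and $n\log n$ in every higher dimension. Up to dimension three the exact order of the distance is found. Two stages attain it, and no statistic of any kind saves more than a logarithmic factor in storage. The gain disappears if the constraint is made two-sided. The same orders hold for adaptively chosen coefficients of a Gaussian process.

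**1. Introduction.** A density estimation experiment $\mathcal P$ consists of the laws $P_f^n$ of $n$ independent observations, with the density $f$ ranging over a class $\mathcal F$. The sample space will usually be $[0,1]^d$. The companion Gaussian experiment $\mathcal Q$ observes
$$Y(\varphi)=\langle g,\varphi\rangle+n^{-1/2}Y_0(\varphi),\qquad \varphi\in L^2,$$
where $Y_0$ is standard white noise and the drift $g$ ranges over a class $\mathcal G$.

A statistic $T$, possibly randomized, generates a sub-experiment $\bar{\mathcal P}$ with laws $\bar P_f$. The information it loses is measured by the distance of Le Cam (1964),
$$\Delta(\mathcal P,\bar{\mathcal P})=\inf_R\sup_{f\in\mathcal F}\|\bar P_fR-P_f^n\|,$$
where $R$ runs over Markov kernels and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Carter (2001) bounded this distance when $T$ is the vector of counts in $m$ cells that are fixed in advance.

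Here the cells may depend on the data. A *sequential partition with $m$ cells* starts with the sample space as its only cell. At most $m-1$ times, it splits a current cell into two measurable pieces and observes their counts. Each choice may depend on the earlier counts and on an external randomization, and $T$ is the whole record. The likelihood is still multinomial in the final cells. Write $\Delta_{\rm fix}(m)$ and $\Delta_{\rm seq}(m)$ for the infimum of the distance over fixed and over sequential partitions.

The parameter sets are indexed by the order $k$ of a shape constraint.

- $\mathcal G_1$ contains the nonincreasing functions on $[0,1]$ with $g(0)-g(1)\le M$. Thus $d=1$ whenever $k=1$.
- $\mathcal G_2$ contains the concave $M$-Lipschitz functions on $[0,1]^d$.
- $\mathcal G_k^\pm=\mathcal G_k-\mathcal G_k$ is the two-sided version. For instance, $\mathcal G_1^\pm$ is a class of functions of bounded variation.

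Let $\mathcal F_k$ and $\mathcal F_k^\pm$ be the densities whose logarithms lie in these classes. Put
$$p=\frac{2k-1}{d},\qquad m_*=\big(n^{1-1/(2k+d)}\big)^{1/p}.$$
The main result, Theorem 3, shows that over $\mathcal F_k$, for $d\le3$ and $m\le cn$,
$$\Delta_{\rm seq}(m)\asymp\min\{1,(m_*/m)^{p/2}\}.\tag{1.1}$$
It also treats fixed partitions and higher dimensions, with the following thresholds.

| Densities | Fixed partition | Sequential partition |
|---|---|---|
| decreasing | $n$ | $n^{2/3}$ |
| log-concave, $d=1$ | $n^{1/3}$ | $n^{4/15}$ |
| log-concave, $d=2$ | $n^{2/3}$ | $n^{5/9}$ |
| log-concave, $d=3$ | $n$ | $n^{6/7}$ |
| log-concave, $d\ge4$ | $n^{d/3}$ | $n\log n$ |

The distance tends to zero exactly when $m$ divided by the entry tends to infinity. The exception is $n\log n$, where a large constant multiple suffices and a small one does not.

The reason for the gain is that a large jump of a monotone function, or a large kink of a concave one, can be located from coarse counts. The costly functions have about $n^{d/(2k+d)}$ singularities, each slightly too weak to be located. In the two-sided classes, large singularities of opposite sign can hide one another, and sequential partitions with $m\le cn$ gain nothing.

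Earlier bounds of this kind use fixed cells or design points and assume smoothness (Brown and Low (1996); Carter (2001, 2002); Mariucci (2015)). Weiss (1974) proved the asymptotic sufficiency of order statistics at sparse fixed ranks, for local alternatives to the uniform density. On $\mathcal F_2$ with $d=1$, Carter's kernels give $n^{1/2}m^{-3/2}$. Theorem 3 shows that no fixed partition with $m\le n$ improves on this, whereas (1.1) gives $n^{2/5}m^{-3/2}$. Ray and Schmidt-Hieber (2018) found matching bounds for a different comparison, between density estimation and white noise. I know of no earlier determination of the distance for data-dependent partitions.

There is a parallel in noiseless optimal recovery. There, deterministic adaptation gains at most a factor of two on symmetric convex sets but can gain more on nonsymmetric ones; see Krieg, Novak and Ullrich (2024). Allocating cells according to local variation goes back at least to Birman and Solomyak (1967), and Castro, Willett and Nowak (2005) used a preview followed by a refinement in regression.

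Section 2 describes a general two-stage strategy and Section 3 applies it. Section 4 contains the lower bounds, and Section 5 treats $\mathcal Q$. The constants $c,C,n_0$ depend only on $d$ and $M$, and $c,C$ may change from line to line.

**2. Approximating density estimation in two stages.** The randomization is built from the kernels of Carter (2001). Divide $[0,1]$ into $r$ equal cells $\chi_i$. Let $A_ru$ interpolate the cell averages of $u$ linearly between the midpoints, and be constant on the two outer half-cells. Then
$$A_ru=\sum_i\Big(\int_{\chi_i}u\Big)K_i,$$
where the $K_i$ are probability densities whose average is $1$. In particular, $A_r$ is a contraction of $L^1$ and of $L^2$. On the cube, $A_r$ denotes the tensor product, which has $r^d$ cells. If an observation from $u$ that falls in $\chi_i$ is replaced by a draw from $K_i$, the result has density $A_ru$.

Let $\mathrm{Var}_1(u)$ be the total variation of $u$. For Lipschitz $u$, let $\mathrm{Var}_2(u)$ be the supremum of $\|u'\|_\infty+\mathrm{Var}_1(u')$ over the restrictions of $u$ to lines parallel to an axis.

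LEMMA 1. *For $q=1,2$, $\ \|u-A_ru\|_q\le C\,\mathrm{Var}_k(u)\,r^{1-k-1/q}$.*

PROOF OF LEMMA 1. If $d=1$, then almost everywhere $u$ is a constant plus $\int(x-t)_+^{k-1}\mu(dt)$, for a signed measure $\mu$ on $[0,1]$ of total variation at most $\mathrm{Var}_k(u)$. For $(x-t)_+^{k-1}$ the error is at most $Cr^{1-k}$, and it vanishes farther than $2/r$ from $\{0,t,1\}$. Minkowski's inequality gives the bound. For $d>1$, apply the one-dimensional contractions one coordinate at a time and add the errors. $\square$

The Hellinger distance $H$ bounds total variation, and $H^2$ is subadditive over products. Every $f\in\mathcal F_k^\pm$ has $c\le f\le C$ and $\mathrm{Var}_k(f)\le C$. Taking $r=\lfloor m^{1/d}\rfloor$ therefore gives a fixed partition with
$$\Delta(\mathcal P,\bar{\mathcal P})\le C\min\{n^{1/2}m^{-p/2},\ nm^{-k/d}\}.\tag{2.2}$$

Within a small cube, an estimated slope can be removed before the kernels are applied. Let $B$ be a cube of side $\ell$, and let $f\propto e^g$ be a probability density on $B$. If $k=1$, suppose $g$ is nonincreasing, put $b=0$, and let $D$ be the oscillation of $g$ on $B$. If $k=2$, suppose $g$ is concave, take $b\in\mathbb R^d$, and let
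$$D=\ell\,\mathrm{Lip}_B(g-b\cdot x).$$

LEMMA 2. *There are a partition of $B$ into $r^d$ boxes $\chi_i$ and probability densities $K_i$ on $B$, depending only on $(B,b,r)$, with the following property. If $\ell|b|$ and $D$ are at most $L$, then $\hat f=\sum_i(P_f\chi_i)K_i$ satisfies*
$$H^2(f,\hat f)\le C_LD^2r^{1-2k}.$$

PROOF OF LEMMA 2. Rescale so that $B=[0,1]^d$ and $|b|\le L$. Let $\Psi$ be the coordinatewise quantile map of the product density proportional to $e^{b\cdot x}$. Its coordinates are increasing, and their first two derivatives are bounded by $C_L$.

If $X\sim f$, then $\Psi^{-1}(X)$ has a density $u\propto e^{\phi\circ\Psi}$, where $\phi=g-b\cdot x$. This density is bounded above and below. For $k=1$ it is immediate that $\mathrm{Var}_1(u)\le C_LD$. For $k=2$, along a coordinate line $u'=u\,(\phi'\circ\Psi)\Psi'$. The middle factor is monotone and bounded by $D$, so $\mathrm{Var}_2(u)\le C_LD$. Apply Lemma 1 to $u$ and map the cells and kernels back by $\Psi$. $\square$

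Now suppose that a first stage provides disjoint cubes $B_1,\dots,B_J$ with counts $N_j$. Suppose also that, given the first stage, the observations in these cubes are independent samples from the normalized restrictions of $f$. Choose slopes $b_j$ and weights $W_j\ge1$ as functions of the first stage, and let $W=\sum W_j$. For $m\ge2^{d+1}J$, divide $B_j$ as in Lemma 2 with
$$r_j=\big\lceil(2^{-d-1}mW_j/W)^{1/d}\big\rceil.\tag{2.3}$$
This uses $\sum r_j^d\le2^dJ+m/2\le m$ cells.

To reconstruct the sample, draw from each kernel as many times as its cell was hit, and permute the results at random. Given the first stage, the squared Hellinger distance between the true and the reconstructed samples is at most
$$C\sum_jN_jD_j^2r_j^{1-2k}\le C(W/m)^p\sum_jN_jD_j^2W_j^{-p},\tag{2.4}$$
whenever Lemma 2 applies to every cube with a constant $L$. The unconditional total-variation distance is at most the expectation of the conditional one. No splitting of the sample is needed.

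**3. Choosing the weights and slopes.**

3.1. *Experiments on the unit cube.* Let $1/\ell=\lfloor n^{1/(2k+d)}\rfloor$, so that $1\le n\ell^{2k+d}\le C$. The first stage counts the observations in the $J=\ell^{-d}$ cubes of side $\ell$. Write $i\sim j$ if $B_i$ touches or equals $B_j$, and call $B_j$ interior if it does not touch the boundary of $[0,1]^d$.

Put $g=\log f$ and $\theta_j=P_fB_j$. For $k=1$ define
$$\gamma_j=\log(\theta_j/\ell),\qquad\kappa_j=\gamma_{j-1}-\gamma_{j+1},\qquad\beta_j=0.$$
For $k=2$ let $\gamma_j$ be the average of $g$ over $B_j$, and define
$$\kappa_j=3^{-d}\sum_{i\sim j}(\gamma_j-\gamma_i).$$
In this case let $\beta_j$ be the vector of differences $(\gamma_i-\gamma_j)/\ell$, with $B_i$ the next cube in each coordinate direction. The quantities $\kappa_j,\beta_j$ are needed only for interior cubes.

LEMMA 3. *On an interior cube, the choice $b=\beta_j$ gives $D\le C\kappa_j$. Moreover, $\sum\kappa_j\le CJ\ell^k$, where the sum is over the interior cubes.*

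PROOF OF LEMMA 3. For $k=1$ the first claim follows from monotonicity, and the sum telescopes to at most $2M$.

For $k=2$, write $B=B_j$, and let $2B,3B$ be its concentric dilates. Let $a$ be a supporting affine function of $g$ at the center. Then $w=a-g$ is convex, nonnegative, and zero at the center. Hence $\mathrm{ave}_Bw\le\frac13\mathrm{ave}_{3B}w$, and
$$\kappa_j=\mathrm{ave}_{3B}w-\mathrm{ave}_Bw\ge\tfrac23\,\mathrm{ave}_{3B}w.$$
For $x\in2B$, Jensen's inequality on the cube of side $\ell$ centered at $x$ gives $w(x)\le3^d\mathrm{ave}_{3B}w$. Convexity then gives $\ell\,\mathrm{Lip}_Bw\le C\kappa_j$. Each coordinate of $\ell(\beta_j-\nabla a)$ is a difference of two cube averages of $w$, so it too is $O(\kappa_j)$. This proves the first claim.

In $\sum\kappa_j$, the terms for pairs of interior cubes cancel. There remain $O(\ell^{1-d})$ terms, each of size $O(\ell)$. $\square$

Let $\hat\gamma_j$ be $\log(N_j/(n\ell^d))$ truncated to $[-M\sqrt d,M\sqrt d]$, an interval that contains the range of $g$. Compute $\hat\kappa_j$ and $\hat\beta_j$ from the $\hat\gamma_j$ by the formulas above, and take
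$$(b_j,W_j)=\begin{cases}(\hat\beta_j,\ 1+\ell^{-k}|\hat\kappa_j|)&\text{on interior cubes,}\\(0,\ 1/\ell)&\text{on the others.}\end{cases}$$

THEOREM 1. *Let $d\le3$. For all $n$ and $m$ there is a nonrandomized two-stage partition into at most $m$ boxes such that, over $\mathcal F_k$,*
$$\Delta(\mathcal P,\bar{\mathcal P})\le C(m_*/m)^{p/2}.$$

PROOF OF THEOREM 1. Note that $J^{p+1}=\ell^{-(2k+d-1)}\le m_*^p$. In particular $J\le m_*$, so the claim is trivial unless $m\ge2^{d+1}J$. Put
$$\zeta_j=1+\sum_{i\sim j}\frac{|N_i-n\theta_i|}{(n\ell^d)^{1/2}}.$$
Since $n\ell^d\ge1$, each moment of $\zeta_j$ is bounded uniformly in $j$, $n$ and $f$.

For $k=2$ the oscillation of $g$ on a cube is $O(\ell)$, so $\log(\theta_i/\ell^d)=\gamma_i+O(\ell^2)$. For both values of $k$ it follows that
$$|\hat\gamma_i-\gamma_i|\le C\ell^k\zeta_j\quad(i\sim j),\qquad N_j\le C\ell^{-2k}\zeta_j.$$
On interior cubes, Lemma 3 now gives
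$$D_j\le C\ell^kW_j\zeta_j,\qquad W_j\le\ell^{-k}\kappa_j+C\zeta_j.\tag{3.5}$$
On the other cubes $D_j\le M\ell^{k-1}=M\ell^kW_j$, and their weights sum to at most $2dJ$. The truncation keeps $\ell|b_j|$ and $D_j$ bounded, so (2.4) applies.

The assumption $d\le3$ means that $p\ge1$. Since $N_jD_j^2\le CW_j^2\zeta_j^3$, the bound (2.4) is at most
$$C(W/m)^p\sum_jW_j\zeta_j^3.$$
By (3.5), Lemma 3 and Minkowski's inequality, both $W$ and $\sum W_j\zeta_j^3$ have $L^q$ norm $O(J)$ for each fixed $q$. The expectation of the bound is therefore at most $CJ^{p+1}m^{-p}\le C(m_*/m)^p$. $\square$

3.2. *Log-concave densities on the whole line.* In one dimension the restrictions on the support and the slope can be removed. For $M\ge2$, let $\mathcal L$ be the log-concave densities on $\mathbb R$ with $\sup f\le M$ and $\int|x|f\le M$.

THEOREM 2. *Let $m\le n$. There is a statistic, consisting of at most $Cn^{1/5}$ order statistics and the counts in at most $m$ intervals determined by them, for which*
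$$\Delta(\mathcal P,\bar{\mathcal P})\le Cn^{2/5}m^{-3/2}$$
*over all log-concave densities on $\mathbb R$, with $C$ an absolute constant. Over $\mathcal L$, the same bound holds for $\Delta_{\rm seq}(m)$, with $C$ depending on $M$.*

PROOF OF THEOREM 2. It suffices to consider large $n$ and $m\ge n^{4/15}$. Choose ranks $\lceil n^{1/5}\rceil=R_0<\dots<R_J=n+1-R_0$ such that
$$n_j:=R_j-R_{j-1}\asymp s_j^4,\qquad s_j=\min(R_j,n+1-R_j)^{1/5}.$$
For each dyadic $s$, the indices with $s\le s_j<2s$ form at most two runs, each of length $O(s)$. Hence $J=O(n^{1/5})$.

The first stage observes every $X_{(R_j)}$, and all the order statistics of rank at most $R_2$ or at least $R_{J-2}$. Let $B_j=(X_{(R_{j-1})},X_{(R_j)})$ have length $\ell_j$, midpoint $x_j$ and probability $\theta_j$. Only the cells with $3\le j\le J-2$ need refinement. Given the first stage, they contain independent samples of sizes $N_j=n_j-1$, as Section 2 requires.

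The variable $\theta_j$ is Beta$(n_j,n+1-n_j)$, so
$$\xi_j=n_j^{1/2}\,|(n+1)\theta_j/n_j-1|$$
has uniformly bounded moments of each order. Let $\Omega$ be the event that every $\theta_j$, and each of the two outer tail probabilities, lies between $1/2$ and $3/2$ times its mean. Since $n_j\ge cn^{4/25}$, Markov's inequality gives $\Pr(\Omega^c)\le Cn^{-2}$. Work on $\Omega$ from now on.

Bounding $g=\log f$ by a tangent and integrating shows that $|g'|\le f/\min(F,1-F)$, where $F$ is the distribution function. On $B_j$ this is at most $Cnf/s_j^5$, so $g$ oscillates there by $O(1/s_j)$. It follows that, on $B_j$,
$$f\asymp\theta_j/\ell_j,\qquad|g'|\le C/(s_j\ell_j).\tag{3.6}$$
Over a run, extended by two cells on each side, $g$ varies by $O(1)$. The lengths $\ell_j$ in the extended run are therefore comparable.

Let $\gamma_j$ be the average of $g$ on $B_j$, and let $\hat\gamma_j=\log(n_j/((n+1)\ell_j))$. The oscillation bound gives
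$$|\hat\gamma_j-\gamma_j|\le Cs_j^{-2}(1+\xi_j).$$
The quotient $\beta_j=(\gamma_{j+1}-\gamma_j)/(x_{j+1}-x_j)$ is a weighted average of $g'$ over $B_j\cup B_{j+1}$. Thus $\beta_{j+1}\le g'\le\beta_{j-2}$ on $B_j$. Put
$$\kappa_j=\ell_j(\beta_{j-2}-\beta_{j+1})\ge0.$$
Over a run, comparability of the lengths, telescoping and (3.6) give $\sum\kappa_j\le C/s$. Adding over the runs gives $\sum s_j^2\kappa_j\le Cn^{1/5}$.

Take $b_j=\hat\beta_{j+1}$ and $W_j=1+s_j^2|\hat\kappa_j|$, with hats indicating the use of $\hat\gamma$. Put $\zeta_j=1+\sum_{|i-j|\le2}\xi_i$. On $\Omega$, both $\ell_j|b_j|$ and $D_j$ are bounded, and
$$N_jD_j^2\le CW_j^2\zeta_j^2,\qquad W\le Cn^{1/5}+C\sum_j\zeta_j.$$
Here $p=3$, so (2.4) is at most $C(W/m)^3\sum\zeta_j^2$. Its expectation on $\Omega$ is at most $Cn^{4/5}m^{-3}$. Since $n^{-2}\le n^{2/5}m^{-3/2}$, the first assertion follows.

For $\mathcal L$, lay a grid of mesh $n^{-3}$ on $[-n^3,n^3]$. Replace each observation by a uniform point in the nearest grid interval. Since $\mathrm{Var}_1(f)\le2M$ and $\int|x|f\le M$, this changes the law of the sample by at most $Cn^{-2}$.

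Apply the preceding procedure to the modified sample, generating the uniform points in a grid interval only when they are needed. An order statistic then requires $O(\log n)$ cuts of the original sample, found by bisection on the grid. The count to the left of a given point requires two cuts. The total is $O(m+n^{1/5}\log n)=O(m)$, and rescaling $m$ completes the proof. $\square$

**4. Bounding the distance from below.** The plan is to place a weak jump or kink at a random position in many small cubes. Each one permits a much finer perturbation that preserves the shape constraint. A test that is told the positions can detect these perturbations jointly from the full sample. A short statistic cannot retain that information, because the data do not reveal the positions.

4.1. *The perturbations.* Let $0<\tau\le\tau_0$, where $\tau_0\le1/4$ is a small constant, and call $\{x:||x|-1|\le\tau\}$ the shell. Define $q$ by $q(0)=0$ and $q'(t)=\max(-1,\min(1,t/\tau))$. Fix a smooth $\lambda\ge0$ that is supported in $[1/2,3/2]$ and equals $1$ on $[3/4,5/4]$. For $k=2$ put
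$$U(x)=\lambda(|x|)\{c_\tau-q(|x|-1)\},$$
with $c_\tau\in[0,1/2]$ chosen so that $\int U=0$. Its radial profile has second derivative $-1/\tau$ on the shell and $O(1)$ elsewhere. For $k=1$, let $U$ be the derivative of this function.

Fix a nonzero $\psi\in C_c^\infty(-1,1)$ and a small $c_1>0$. With $\nabla^2$ the Laplacian, put
$$V=c_1\tau^{k-1+2d}(\nabla^2)^d\big[\psi((|x|-1)/\tau)\big].$$
This function is radial, is supported in the shell, and has integral zero. Its profile is $c_1\tau^{k-1}\{\psi^{(2d)}((t-1)/\tau)+O(\tau)\}$, and the $i$th derivative of the profile is $O(c_1\tau^{k-1-i})$ for $i\le2$. Moreover,
$$\|V\|_2^2\asymp\tau^{2k-1},\qquad\|V\|_\infty\le C\tau^{k-1},\qquad\|\hat V\|_\infty^2\le C\tau^{2k-1+d},\tag{4.7}$$
where $\hat V$ is the Fourier transform.

To check the last bound, recall that the transform of surface measure on the unit sphere is $O(|\xi|^{-(d-1)/2})$. A bounded radial function on the shell therefore has transform $O(\tau|\xi|^{-(d-1)/2})$. For $|\xi|\ge1/\tau$, apply this to $\tau^{1-k}V$. For $|\xi|<1/\tau$, apply it to $\psi((|x|-1)/\tau)$ and multiply by $(\tau|\xi|)^{2d}$.

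The Hessian of a radial function with profile $\pi$ has eigenvalues $\pi''$ and, when $d>1$, $\pi'/|x|$. On the shell the term $-1/\tau$ absorbs the $k$th derivative of the profile of $V$. Consequently there is a constant $C_0$, free of $\tau$, such that for $|t|\le1$ the $k$th derivative of $U+tV$ is bounded *above* by $C_0$ (as a quadratic form if $k=2$). The function $U+tV$ is bounded, and so is its gradient if $k=2$.

Divide the sample space into $J=\ell^{-d}$ cubes of side $\ell$, with $\ell$ to be chosen, and let $Z_j$ be the concentric cubes of side $\ell/2$. For $z\in Z_j$, the functions
$$u_z(x)=c_2(\ell/8)^kU(8(x-z)/\ell),\qquad v_z(x)=c_2(\ell/8)^kV(8(x-z)/\ell)$$
are supported in the $j$th cube. Let $g_0$ be $-c_2C_0x$ for $k=1$ and $-c_2C_0|x|^2/2$ for $k=2$, centered to have integral zero. For a set $O$ of indices and points $z_j\in Z_j$, put
$$f_O=1+g_0+\sum_{j\in O}u_{z_j}.$$

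Take $c_2$ small. Then every $f_O+\sum_{j\in O}t_jv_{z_j}$ with $|t_j|\le1$ is a density with values in $[1/2,3/2]$. It is nonincreasing if $k=1$ and concave if $k=2$, and it belongs to both $\mathcal G_k$ and $\mathcal F_k$.

For small $c_1$, the same derivative bounds hold with $\log(1+tv_z)$ in place of $tv_z$. Adding and subtracting $g_0+u_z$ then shows that $1+tv_z$ belongs to both $\mathcal G_k^\pm$ and $\mathcal F_k^\pm$.

Put $h=\ell\tau$, $\nu=\|v_z\|_2$ and $e_z=v_z/\nu$. Let $\mathbb E_z$ average over $z$ uniform on $\bigcup Z_j$, a set of volume $2^{-d}$. By scaling, (4.7) and Plancherel's theorem,
$$J\nu^2\asymp\ell h^{2k-1},\qquad\|e_z\|_\infty^2\le CJ/\tau,\tag{4.8}$$
$$\mathbb E_ze_z(x)^2\le2^d,\qquad\mathbb E_z\langle e_z,\varphi\rangle^2\le Ch^d\|\varphi\|_2^2.\tag{4.9}$$

4.2. *Reduction to Fisher information.* Fix a statistic $T$, including its external randomization. For a density $1/2\le f\le3/2$, define the normalized score in the direction $e$ and the information that $T$ retains about it:
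$$S(f,e)=n^{-1/2}\sum_{i=1}^n\frac{e(X_i)}{f(X_i)},\qquad I(f,e)=\mathbb E_f\big[\mathbb E_f(S(f,e)\mid T)^2\big].$$
Let $O$ be a uniformly random subset of $\{1,\dots,J\}$, and let the $z_j$ be uniform on the $Z_j$, all independently. Put
$$\bar I=\mathbb E\,\frac1J\sum_{j\in O}I(f_O,e_{z_j}).$$

LEMMA 4. *There is $c_*>0$ such that, if $n\tau\ge1$ and $\bar I\le c_*$, then over $\mathcal F_k$*
$$\Delta(\mathcal P,\bar{\mathcal P})\ge c\min\{1,(n\ell h^{2k-1})^{1/2}\}.$$
*When $\ell=1$, the same holds over $\mathcal F_k^\pm$ with $f_O$ replaced by $1$ in the definition of $\bar I$.*

PROOF OF LEMMA 4. Let $f=f_O$ and $v=a\sum_{j\in O}\sigma_jv_{z_j}$, with independent random signs $\sigma_j$ and $0<a\le1$. Put $\rho^2=a^2nJ\nu^2$, and suppose $\rho\le1/2$.

Let $S=\sum_i(v/f)(X_i)$ and $\Lambda=dP_{f+v}^n/dP_f^n$. Then $\omega:=\mathbb E_fS^2\le2\rho^2$. Orthogonality of the terms in the expansion of the product $\Lambda$ gives
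$$\mathbb E_f(\Lambda-1-S)^2=(1+\omega/n)^n-1-\omega\le\omega^2.$$
Markov kernels contract total variation, so
$$2\Delta\ge\|P_{f+v}^n-P_f^n\|-\|\bar P_{f+v}-\bar P_f\|.$$
The likelihood ratio for $T$ is $\mathbb E_f(\Lambda\mid T)$. Therefore
$$4\Delta\ge\mathbb E_f|S|-\mathbb E_f|\mathbb E_f(S\mid T)|-4\rho^2.\tag{4.10}$$

Average (4.10) over $O$, the positions and the signs. With probability at least $1/2$ we have $|O|\ge J/2$, and then $\omega\ge\rho^2/3$. By (4.8), $\|v\|_\infty^2\le C\rho^2/(n\tau)$, so
$$\mathbb E_fS^4\le3\omega^2+4\|v\|_\infty^2\omega\le C\rho^4.$$
Hölder's inequality gives $\mathbb E_f|S|\ge\omega^{3/2}(\mathbb E_fS^4)^{-1/2}$. The first term in (4.10) thus has average at least $c_3\rho$, for a constant $0<c_3\le1$.

The density $f$ does not depend on the signs. Averaging over them removes the cross terms in $\mathbb E_f(S\mid T)^2$, so the second term has average at most $\rho\bar I^{1/2}$. Hence
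$$4\Delta\ge\rho(c_3-\bar I^{1/2}-4\rho).$$
Take $c_*=c_3^2/9$, take the largest $a\le1$ with $\rho\le c_3/12$, and use (4.8). The argument with $f=1$ is identical. $\square$

In $\bar I$, the density and the direction share the unknown position $z_j$. The next lemma removes this dependence when each $u_z$ is too small to be detected. Put
$$\eta=\sup_{1/2\le f\le3/2}\mathbb E_zI(f,e_z).$$

LEMMA 5. *If $J\le n\tau$ and $n\ell^{2k+d}\le\epsilon^2\le1$, then $\bar I\le2\eta+C\epsilon^{1/2}$.*

PROOF OF LEMMA 5. Fix $j\in O$. Write $f=f_O$, $f^-=f_{O\setminus\{j\}}$, $u=f-f^-$, $e=e_{z_j}$, $S=S(f,e)$ and $S^-=S(f^-,e)$. The hypotheses give $n^{1/2}\|u\|_2+\|u\|_\infty\le C\epsilon$. In particular, $\|P_f^n-P_{f^-}^n\|\le C\epsilon$.

Under $f^-$, the difference $S-S^-$ has mean $-n^{1/2}\int eu/f$ and variance at most $C\|u\|_\infty^2$. Its $L^2$ norm is therefore at most $C\epsilon$. By (4.8) and $J\le n\tau$, the moments $\mathbb E_fS^4$ and $\mathbb E_{f^-}(S^-)^4$ are bounded. If $S_t$ denotes $S$ truncated to $[-t,t]$, it follows that
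$$\|S-S_t\|_{L^2(P_f^n)}\le C/t,\qquad\|S_t-S^-\|_{L^2(P_{f^-}^n)}\le C(\epsilon+1/t).$$

Under either law,
$$\mathbb E\big[\mathbb E(S_t\mid T)^2\big]=\sup_{|\phi|\le t}\mathbb E\big[2\phi(T)S_t-\phi(T)^2\big].$$
Changing the law from $f$ to $f^-$ changes this supremum by at most $Ct^2\epsilon$. Conditional expectation contracts $L^2$, so
$$I(f,e)^{1/2}\le I(f^-,e)^{1/2}+C(1/t+\epsilon+t\epsilon^{1/2}).$$
The choice $t=\epsilon^{-1/4}$ gives $I(f,e)\le2I(f^-,e)+C\epsilon^{1/2}$.

Finally, let $z_j'$ be an independent copy of $z_j$. Because $O$ is uniform and $f_{O\setminus\{j\}}$ does not involve $z_j$,
$$\mathbb E\big[\mathbf 1_{\{j\in O\}}I(f_{O\setminus\{j\}},e_{z_j})\big]=\mathbb E\big[\mathbf 1_{\{j\notin O\}}I(f_O,e_{z_j'})\big]\le\mathbb EI(f_O,e_{z_j'}).$$
The average of the last expression over $j$ is at most $\eta$. $\square$

4.3. *The information in a short statistic.* Part (c) below is in the spirit of Barnes, Han and Özgür (2020). Its proof uses a doubled sample as in Steinke and Zakynthinou (2020).

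LEMMA 6. *Let $\mu=mh^d\le1/2$ and $n\ge2$.*

(a) *For a fixed partition with $m$ cells, $\bar I\le C\mu$.*

(b) *For a sequential partition with $m$ cells,*
$$\eta\le C\mu^{1/2}+C\,\frac{1+m/n}{\log(1/\mu)}.$$

(c) *If $T$ takes at most $2^m$ values for each value of its randomization, then $\eta\le C\mu+Cm(\log n)/n$.*

PROOF OF LEMMA 6. (a) For every $f\ge1/2$,
$$I(f,e)=\sum_\chi\frac{(\int_\chi e)^2}{P_f\chi}\le2\sum_\chi\frac{(\int_\chi e)^2}{|\chi|},$$
where $|\chi|$ is the volume and null cells are omitted. The last sum does not involve $f$, and (4.9) bounds its average by $Cmh^d$.

(b) Condition on the randomization. A record is determined by its ordered binary tree of splits and the counts at the leaves, because these allow the rule to be replayed. There are therefore at most $4^m2^{n+m}$ records.

A record occurs exactly when its final cells have its final counts. Its probability is thus a constant times $\prod(P_f\chi)^{N_\chi}$. Computing the Fisher information along $f+te$ as minus the expected second derivative of the log-likelihood gives
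$$nI(f,e)=\mathbb E_f\sum_\chi N_\chi\Big(\frac{\int_\chi e}{P_f\chi}\Big)^2.$$
The two bounds in (4.9) imply
$$\mathbb E_zI(f,e_z)\le\frac Cn\,\mathbb E_f\sum_\chi N_\chi\min\{1,h^d/|\chi|\}.$$
The cells of volume greater than $\mu^{1/2}/m$ contribute at most $C\mu^{1/2}$.

The remaining cells have a union $\Gamma$ of volume at most $\mu^{1/2}$. Let $N(\Gamma)$ be its count and put $e^t=\mu^{-1/2}$. Any fixed set $A$ of volume at most $\mu^{1/2}$ satisfies
$$\mathbb E_fe^{tN(A)}\le\exp(ne^tP_fA)\le e^{3n/2}.$$
Sum over the possible values of $\Gamma$ and use Jensen's inequality. This gives $t\,\mathbb E_fN(\Gamma)\le(n+3m)\log2+3n/2$, which proves (b).

(c) Again condition on the randomization. Regard $y(x)=(e_z(x)/f(x))_z$ as a vector in the Hilbert space $L^2(\mathbb E_z)$. It has mean zero under $f$. By (4.9) it has bounded norm, and its covariance operator has norm at most $Ch^d$.

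Draw $2n$ independent observations $X_{i,\pm}$ and independent signs $\sigma_i$, and use $X_i=X_{i,\sigma_i}$ as the sample. Let $\mathcal A$ be the $\sigma$-field of the $2n$ points, and put
$$y_i=y(X_{i,+})-y(X_{i,-}),\qquad G=\sum_iy_i\otimes y_i,\qquad\bar\sigma_i=\mathbb E(\sigma_i\mid T,\mathcal A).$$
The unused observations are independent of $T$. Hence, by Jensen's inequality,
$$n\,\mathbb E_zI(f,e_z)=\mathbb E\Big\|\mathbb E\Big(\sum_i\sigma_iy_i\,\Big|\,T\Big)\Big\|^2\le\mathbb E\Big[\|G\|\sum_i\bar\sigma_i^2\Big].$$
Given $\mathcal A$, the signs are independent, so their mutual informations with $T$ sum to at most $m\log2$. Pinsker's inequality gives $\mathbb E(\sum\bar\sigma_i^2\mid\mathcal A)\le2m\log2$.

The inequality of Rudelson (1999), applied in the span of $n$ fixed vectors, states that
$$\mathbb E_\sigma\Big\|\sum_i\sigma_iy_i\otimes y_i\Big\|\le C(\log n)^{1/2}\max_i\|y_i\|\,\|G\|^{1/2};$$
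see also Tropp (2015, Theorem 4.1). Symmetrization then gives $\mathbb E\|G\|\le Cnh^d+C(\log n\cdot\mathbb E\|G\|)^{1/2}$. Thus $\mathbb E\|G\|\le C(nh^d+\log n)$, and (c) follows. $\square$

4.4. *The order of the distance.*

THEOREM 3. *Let $n\ge n_0$.*

(a) *Over $\mathcal F_k$ and over $\mathcal F_k^\pm$, for all $m$,*
$$\Delta_{\rm fix}(m)\asymp\min\{1,\ n^{1/2}m^{-p/2},\ nm^{-k/d}\}.$$

(b) *Over $\mathcal F_k$, for $d\le3$ and $m\le cn$,*
$$\Delta_{\rm seq}(m)\asymp\min\{1,(m_*/m)^{p/2}\}.$$
*With $k=2$ and $d=1$, this also holds over $\mathcal L$.*

(c) *Over $\mathcal F_2$, for $d\ge4$, $\Delta_{\rm seq}(m)\ge c$ if $m\le cn\log n$, and $\Delta_{\rm seq}(m)\le C/n$ if $m\ge Cn\log n$.*

(d) *Over $\mathcal F_k^\pm$, for $m\le cn$, $\ \Delta_{\rm seq}(m)\asymp\Delta_{\rm fix}(m)$.*

PROOF OF THEOREM 3. In (a), (b) and (d), take $h=(\mu/m)^{1/d}$ for a small constant $\mu$, and $\tau=h/\ell$.

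(a) The upper bound is (2.2). For the lower bound take $1/\ell=\lceil1/(nh)\rceil$, so that $1/n\le\tau\le h+1/n\le\tau_0$. Then
$$n\ell h^{2k-1}\asymp\min\{nh^{2k-1},n^2h^{2k}\},$$
and Lemmas 4 and 6(a) apply.

(b) The upper bounds are Theorems 1 and 2. Since $\Delta_{\rm seq}$ is nonincreasing and $m_*=o(n)$, it suffices to prove the lower bound for $m_*\le m\le\mu n$. For a small constant $\epsilon$, take
$$1/\ell=\big\lceil(n/\epsilon^2)^{1/(2k+d)}\big\rceil.\tag{4.11}$$
Then $J/m_*\to0$, so $\tau\le\tau_0$ for large $n$. Also $J/\tau\le h^{-d}=m/\mu\le n$. Lemmas 5 and 6(b) give $\bar I\le c_*$ once $\epsilon$ and $\mu$ are small. Lemma 4 gives the result, because $n\ell h^{2k-1}\asymp(m_*/m)^p$. For $k=2$ and $d=1$, all the densities used lie in $\mathcal L$.

(c) Use (4.11) with $\tau=\ell^{4/3}$. For large $n$,
$$J/\tau=\ell^{-d-4/3}\le n,\qquad h^{-d}=\ell^{-7d/3}\ge n^{7/6}.$$
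If $m\le c_4n\log n$, then $mh^d\le n^{-1/7}$ for large $n$, and Lemma 6(b) gives $\eta\le Cc_4+o(1)$. Thus $\bar I\le c_*$ for small $c_4$ and $\epsilon$. Lemma 4 gives the lower bound, because $n\ell h^3=n\ell^8\ge c$ when $d\ge4$.

For the upper bound, bisect the occupied cells, one coordinate at a time, down to side $2^{-\lceil\log_2n\rceil}$. This takes at most $dn\lceil\log_2n\rceil$ splits and determines all the counts on that grid. Now apply (2.2) to the grid.

(d) Take $\ell=1$ and $m\le\mu n$, so that $n\tau\ge1$, and use the last sentence of Lemma 4. The base density $1$ does not depend on $z$, so $\bar I\le\eta$ directly. Lemma 6(b) gives $\Delta_{\rm seq}(m)\ge c\min\{1,n^{1/2}m^{-p/2}\}$, which matches (2.2). $\square$

THEOREM 4. *Let $d\le3$, $n\ge n_0$ and $m\le cn/\log n$. Every statistic with at most $2^m$ values satisfies, over $\mathcal F_k$,*
$$\Delta(\mathcal P,\bar{\mathcal P})\ge c\min\{1,(m_*/m)^{p/2}\}.$$

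PROOF OF THEOREM 4. Repeat the proof of Theorem 3(b) with Lemma 6(c) in place of Lemma 6(b), noting that $m_*=o(n/\log n)$. $\square$

The two-stage counts of Theorem 1 occupy $O(m\log n)$ bits. They are therefore within a factor of $\log n$ of the shortest possible summary, even among summaries computed from the whole sample. Whether that factor can be removed is not settled here.

**5. Gaussian drift experiments.** In $\mathcal Q$ the natural reduction is to a finite set of coefficients. Let $\bar{\mathcal Q}$ observe $Y(\varphi_1),\dots,Y(\varphi_m)$, where each $\varphi_i\in L^2$ may depend on the earlier coefficients and on an external randomization.

THEOREM 5. *Let $n\ge n_0$, $m\ge1$ and $d\le3$. Over $\mathcal G_k$, the infimum of $\Delta(\mathcal Q,\bar{\mathcal Q})$ has order $\min\{1,(m_*/m)^{p/2}\}$, and the increments of $Y$ over a two-stage partition attain this order. If the $\varphi_i$ must be fixed in advance, or if $\mathcal G_k$ is replaced by $\mathcal G_k^\pm$, the order is $\min\{1,n^{1/2}m^{-p/2}\}$.*

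PROOF OF THEOREM 5. The upper bounds use Lemma 1 of Carter (2001). It states that, for equal cells $\chi_i$ and probability densities $K_i$ with average $1$, adding independent, suitably scaled $K_i$-Brownian bridges to $\sum Y(\chi_i)K_i$ yields a process with the original white noise level and drift $\sum(\int_{\chi_i}g)K_i$. Two such processes with drifts $g$ and $\hat g$ are within $n^{1/2}\|g-\hat g\|_2$ in total variation. Lemma 1 of Section 2 now gives the upper bound for fixed coefficients, over $\mathcal G_k^\pm$.

For two stages, use the cubes, slopes and weights of Section 3.1. Now let $\gamma_j$ be the average of $g$ for both values of $k$, and let $\hat\gamma_j=\ell^{-d}Y(B_j)$. Divide $B_j$ into $r_j^d$ equal cubes, with $r_j$ as in (2.3). Subtract the drift $b_j\cdot x$, apply Carter's construction on $B_j$, and add the drift back.

This preserves $Y(B_j)$ and maps the constant component of $Y$ on $B_j$ to itself. The other components of $Y$ are independent of the first stage. Given the first stage, the true and reconstructed processes are therefore Gaussian with the same covariance. Their drifts differ by a function $\hat g-g$ that has integral zero on each $B_j$ and satisfies
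$$n\|\hat g-g\|_2^2\le Cn\ell^d\sum_jD_j^2r_j^{1-2k}.$$
This is (2.4) with $n\ell^d$ in place of $N_j$, and no bound on $b_j$ or $D_j$ is needed. The proof of Theorem 1 applies with $\zeta_j=1+\ell^{-k}\sum_{i\sim j}|\hat\gamma_i-\gamma_i|$.

For the lower bounds, use the functions of Section 4.1 as drifts, and put
$$S(g,e)=n^{1/2}\{Y(e)-\langle g,e\rangle\}.$$
In Lemma 4 the likelihood ratio becomes $\exp(S-\omega/2)$, and the mean square remainder is $e^\omega-1-\omega\le\omega^2$. In Lemma 5 the two scores differ by a constant of modulus at most $n^{1/2}\|u\|_2\le C\epsilon$. All the scores are Gaussian, so both lemmas hold without the conditions $n\tau\ge1$ and $J\le n\tau$.

Orthonormalize the $\varphi_i$ as they are chosen. Given the past, $Y_0(\varphi_i)$ is standard normal and $Y_0$ remains white noise on the orthogonal complement of the directions already observed. Therefore
$$\mathbb E_g(S(g,e)\mid T)=\sum_i\langle e,\varphi_i\rangle Y_0(\varphi_i),\qquad I(g,e)=\mathbb E_g\sum_i\langle e,\varphi_i\rangle^2.$$
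By (4.9), $\eta\le Cmh^d$. The choices made in the proof of Theorem 3(b) give the first lower bound, now for every $m$.

For fixed coefficients $I(g,e)$ does not depend on $g$, and for $\mathcal G_k^\pm$ the base drift can be taken constant. In either case $\bar I\le Cmh^d$ with $\ell=1$, and Lemma 4 gives the second lower bound. $\square$

## REFERENCES

- BARNES, L. P., HAN, Y. and ÖZGÜR, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21**.
- BIRMAN, M. S. and SOLOMYAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73** 331–355.
- BROWN, L. D. and LOW, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.
- CARTER, A. V. (2001). Finite dimensional approximations to nonparametric statistical experiments. Manuscript, University of California, Santa Barbara.
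- CARTER, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30** 708–730.
- CASTRO, R., WILLETT, R. and NOWAK, R. (2005). Faster rates in regression via active learning. *Advances in Neural Information Processing Systems* **18**.
- KRIEG, D., NOVAK, E. and ULLRICH, M. (2024). On the power of adaption and randomization. arXiv:2406.07108.
- LE CAM, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* **35** 1419–1455.
- MARIUCCI, E. (2015). Asymptotic equivalence for density estimation and Gaussian white noise: an extension. arXiv:1503.05019.
- RAY, K. and SCHMIDT-HIEBER, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.
- RUDELSON, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164** 60–72.
- STEINKE, T. and ZAKYNTHINOU, L. (2020). Reasoning about generalization via conditional mutual information. *Proceedings of the 33rd Conference on Learning Theory*.
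- TROPP, J. A. (2015). The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.
- WEISS, L. (1974). The asymptotic sufficiency of a relatively small number of order statistics in tests of fit. *Ann. Statist.* **2** 795–802.
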